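# Sharp limits of hub locking on diamond hierarchical lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

From exact finite-size calculations on the standard diamond lattice, Vazquez found that the two hubs of the two-state Reichardt–Bornholdt model take opposite labels below the ferromagnetic critical temperature $T_c$, at every fixed resolution $\gamma>0$. We prove this for every $(b,s)$ diamond with $b,s\ge2$ and determine how far it extends. Below $T_c$ the lock survives down to an explicit resolution $\gamma_c\propto s^{-t}$ at generation $t$, and at smaller resolutions the hubs align. For bounded $\gamma$ a fixed factor above $\gamma_c$, we find the free energy of the lock up to constants. Its exponent depends on the parity of $b$, and on the standard diamond with $n$ nodes the hubs agree with probability $\exp[-\Theta((\gamma n)^{1/3})]$. At $T_c$ and fixed $\gamma$ the lock is incomplete. Above $T_c$ and at fixed $\gamma$, the hub order decays at least as a power of $n$ for $b<s$, and as $1/\ln n$ for $b=s$. For $b>s$ it tends to a positive constant that depends on neither temperature nor resolution, so these lattices have hub order at every finite temperature.

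## 1. Introduction

What keeps the two hubs of a network in different communities, and how much does it take to bring them together? The Hamiltonian of Reichardt and Bornholdt [1] turns this into a problem of statistical mechanics. With two labels it is an Ising ferromagnet with a penalty on the degree-weighted magnetization, a relative of the constrained ferromagnet used for graph bisection [2].

Vazquez [3] placed this model on the diamond hierarchical lattice [4,5] as a thermodynamic counterpart of the Ramsey community number; see also the later account [6] of communities on that lattice. The order parameter is the anti-alignment of the poles $A$ and $B$ at generation $t$,

$$\Psi_t=-\langle\sigma_A\sigma_B\rangle. \tag{1}$$

For the standard diamond, $b=s=2$, Ref. [3] concludes that $\Psi_t\to1$ below $T_c$ for any $\gamma>0$, and that $\Psi_t\to0$ above $T_c$. These limits are read from exact evaluations on finite lattices, and the lock is attributed to the action of the penalty on the largest degrees.

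Here we prove both limits and find their boundaries, for two labels and all $b,s\ge2$. There are three main results.

First, the resolution can be lowered to an explicit $\gamma_c\propto s^{-t}$ and no further. On that scale the ordered phase passes through $\lceil b/2\rceil$ first-order transitions, and only the last one separates the hubs (Sec. 5).

Second, for bounded resolutions a fixed factor above $\gamma_c$, we bound the logarithm of the probability that the lock fails from above and below, with matching orders (Sec. 6). For even $b$ the aligned and anti-aligned states have the same surface free energy. The tie is broken by the entropy of the interface, at a smaller power of the size.

Third, at fixed resolution, complete locking does not extend to $T_c$ (Sec. 7). Partial hub order, however, extends to every finite temperature precisely when $b>s$ (Sec. 8). The standard diamond is marginal, with $\Psi_t\sim1/\log_2n$ above $T_c$.

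Several ingredients have a history. The decimation is that of Refs. [4,5]. The divergence of the high-temperature susceptibility on these lattices, which underlies Sec. 8, was found by Kaufman and Griffiths [7] and studied rigorously by Bleher and Žalys [8]. Our low-temperature analysis is guided by phase separation at fixed magnetization [9], droplet condensation [10] and entropic repulsion [11] on Euclidean lattices. Extracting a limit density from a branching recursion for characteristic functions is an idea from branching processes [12]. We use only standard probabilistic tools without proof, chiefly Hoeffding's inequality and the monotonicity of ferromagnets in their boundary spins.

## 2. The diamond lattice and the community Hamiltonian

Fix integers $b,s\ge2$. The graph $G_0$ is the edge $AB$, and $G_{t+1}$ arises from $G_t$ by substituting $b$ parallel chains of $s$ edges for each edge. Thus $G_t$ has $m=m_t=(bs)^t$ edges and $n\asymp m$ nodes. The poles have degree $b^t$. Generation $i\ge1$ contributes

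$$N_i=b(s-1)(bs)^{i-1}\quad\text{vertices of degree }2b^{t-i}. \tag{2}$$

The $b$ chains of $G_1$ grow into $b$ *bundles* that meet only at the poles. By induction, $G_t$ is a union of $b^t$ edge-disjoint paths from $A$ to $B$, and distance from $A$ sorts its edges into $s^t$ layers of $b^t$ edges. When $j+k=t$, we can view $G_t$ as $G_k$ with a copy of $G_j$ on each edge. We call these copies *$j$-cells*.

For spins $\sigma_v=\pm1$ put

$$S(\sigma)=\frac12\sum_v\deg(v)\,\sigma_v=\sum_{\langle uv\rangle}\frac{\sigma_u+\sigma_v}{2}.$$

This is an integer, and it is additive over cells. Up to a constant, the Hamiltonian in Eq. (20) of Ref. [3] is

$$\mathcal H=-\sum_{\langle uv\rangle}\sigma_u\sigma_v+\frac{\gamma S^2}{m}. \tag{3}$$

Let $0<T<\infty$, $K=1/T$ and $g=K\gamma$. Angle brackets refer to the Gibbs measure of Eq. (3). The symbols $P$ and $E$ refer to the ferromagnet, $\gamma=0$, and superscripts $=$ and $\ne$ on them condition on the pole spins $(+,+)$ and $(+,-)$. With $w=e^{-gS^2/m}$,

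$$\Psi_t=\frac{Z^{\ne}-Z^{=}}{Z^{\ne}+Z^{=}},\qquad Z^{=}=E[w;\sigma_A=\sigma_B],\qquad Z^{\ne}=E[w;\sigma_A\ne\sigma_B]. \tag{4}$$

Positive constants $c,C$ may change from line to line. They depend on $b,s,T$ and on parameters declared fixed, but never on $t$. The symbol $\asymp$ denotes equality up to such constants.

## 3. The renormalization-group map

Let $\omega_k$ denote the spins on $G_k$, and let $j=t-k$. Under $P$, the $j$-cells are independent given $\omega_k$, and $\omega_k$ is itself a ferromagnet with coupling $K_j$, where

$$K_0=K,\qquad K_{j+1}=b\operatorname{artanh}(\tanh^sK_j). \tag{5}$$

In terms of $u=\tanh K$, the derivative of this map is $bs/\sum_{i=0}^{s-1}u^{2i-s+1}$, which increases from $0$ to $b$. There is therefore exactly one positive fixed point $K_c=1/T_c$. We have $K_j\to\infty$ for $T<T_c$ and $K_j\to0$ for $T>T_c$.

By spin reversal and the reflection that exchanges the poles, a $j$-cell with pole spins $\sigma,\sigma'$ contributes on average $a_j(\sigma+\sigma')/2$ to $S$, for some number $a_j$. In a chain with both ends positive, the $i$th spin has mean $(u^i+u^{s-i})/(1+u^s)$. Hence $a_0=1$ and

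$$a_{j+1}=\lambda(K_j)\,a_j,\qquad \lambda(K)=b\Big[1+\frac{2(u+\dots+u^{s-1})}{1+u^s}\Big]=b\,\frac{(1+u)(1-u^s)}{(1-u)(1+u^s)}. \tag{6}$$

Note that $b=\lambda(0)\le\lambda(K)<bs$.

The conditional means $S^{(k)}=E[S\mid\omega_k]=a_{t-k}S(\omega_k)$ form a martingale. Given $\omega_{l-1}$, its $l$th increment is a sum of $bm_{l-1}$ independent centered terms, one per chain, each confined to an interval of length $2sa_{t-l}$. Hoeffding's lemma gives, for all real $h$,

$$\ln E\big[e^{h(S-S^{(k)})}\,\big|\,\omega_k\big]\le\frac{h^2s}{2}\sum_{l=k+1}^{t}m_l\,a_{t-l}^2. \tag{7}$$

In particular, the conditional variance of $S$ is at most $s\sum_{l>k}m_la_{t-l}^2$.

## 4. Fluctuations of the ordered phase

Throughout Secs. 4–6 we fix $T<T_c$.

### 4.1. Surface tension and magnetization

Equation (5) gives $K_{j+1}=bK_j+O(1)$. Since $K_j$ is unbounded, there is a surface tension $\tau>0$ such that

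$$2K_j=\tau b^j+O(1),\qquad P(\sigma_A\ne\sigma_B)\asymp e^{-\tau b^t}. \tag{8}$$

Consider a chain with coupling $K_j$ and positive ends. A negative spin requires at least two broken bonds, so the chain contains one with probability

$$p_j\le2^se^{-4K_j}\le Ce^{-2\tau b^j}.$$

It follows that $\lambda(K_j)\ge bs(1-2p_j)$. Thus $a_j/m_j$ decreases to a spontaneous magnetization $\mu>0$, with

$$0\le a_j/m_j-\mu\le Ce^{-2\tau b^j}. \tag{9}$$

If both poles are positive, an oldest negative spin must be born in a chain with positive ends. A union bound over chains gives

$$P^{=}(\omega_{t-j}\text{ contains a negative spin})\le Cm\,e^{-2\tau b^j}. \tag{10}$$

### 4.2. Droplet lemma

A cell with positive poles obeys a Gaussian bound for all fields short of the one that pays for reversing a bundle. Write $S_j$ for $S$ on $G_j$.

**Lemma 1.** *Fix $\eta\in(0,1)$. For all $j$ we have $\operatorname{Var}^{=}S_j\le Cm_j$, and*

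$$\ln E^{=}e^{h(S_j-a_j)}\le Ch^2m_j\qquad\text{for }|h|\le\frac{(1-\eta)\tau}{\mu s^j}. \tag{11}$$

*Proof.* Let $V_i=\operatorname{Var}^{=}S_i$. Under $P^{=}$, the variable $S_{i+1}$ is a sum of $b$ independent copies of the contribution $S'$ of one bundle, which is a chain of $i$-cells. Separating the event that all their poles are positive, we get

$$E^{=}(S'-sa_i)^2\le sV_i+p_i(2sm_i)^2.$$

Therefore $V_{i+1}/m_{i+1}\le V_i/m_i+4sp_im_i$. The last terms are summable, which proves the variance bound.

Now fix $j$ and $h\ne0$ as in Eq. (11), and put $\ell_i=\max_\pm\ln E^{=}e^{\pm h(S_i-a_i)}$. Let $i_0$ be the least $i$ with $|h|m_i\ge1$. We have $\ell_0=0$. For $1\le i\le i_0$, the exponent $h(S_i-a_i)$ is bounded by $2bs$, so $\ell_i\le Ch^2V_i\le Ch^2m_i$.

Let $i_0\le i<j$. By monotonicity in the pole spins and spin reversal, an $i$-cell with arbitrary pole spins satisfies $Ee^{\pm hS_i}\le e^{|h|a_i+\ell_i}$. Consequently

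$$E^{=}e^{\pm h(S'-sa_i)}\le e^{s\ell_i}\big(1+p_ie^{2s|h|a_i}\big).$$

The restriction on $h$ and Eq. (9) give $2s|h|a_i\le2(1-\eta)\tau b^i+C$. The change of centering costs $|h|(bsa_i-a_{i+1})\le Cb^ip_i$. Since $|h|m_i\ge1$, we obtain

$$\ell_{i+1}\le bs\,\ell_i+Ce^{-\eta\tau b^i}\le bs\,\ell_i+Ch^2m_i^2e^{-\eta\tau b^i}.$$

Divide by $m_{i+1}$ and sum over $i$. $\square$

### 4.3. Trial states

Lower bounds on $Z^{=}$ and $Z^{\ne}$ come from prescribing $\omega_k$. Suppose that $\gamma$ is bounded and that both $k$ and $j=t-k$ are at least $ct$. Let $\omega$ be a configuration on $G_k$ with $N$ broken bonds.

By Eqs. (8) and (10), the probability that $\omega_k$ is entirely positive tends to $1/2$. Hence $P(\omega_k=\omega)\ge ce^{-2K_jN}$. Given $\omega_k=\omega$, the variable $S$ has mean $a_jS(\omega)$ and, by Lemma 1, variance at most $Cm+Nm_j^2$. Jensen's inequality yields

$$\ln E[w;\omega_k=\omega]\ge-\tau b^jN-\frac gm\big[a_j^2S(\omega)^2+Nm_j^2\big]-C(N+1). \tag{12}$$

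We use three kinds of trial state. Put $x_i=1-2i/b$.

* The *$i$-bundle state* is negative exactly on the interiors of $i$ bundles. Its hubs agree, $N=2ib^{k-1}$ and $S(\omega)=x_im_k+N$. For $b=s=2$ and $i=1$ this is the bundle cut of Ref. [3].
* The *transverse state* is positive exactly on the vertices at distance less than $s^k/2$ from $A$. Its hubs differ, $N=b^k$ and $|S(\omega)|\le b^k$.
* Reversing $\sigma_B$ in the transverse state gives a state with agreeing hubs, $N=2b^k$ and $|S(\omega)|\le2b^k$.

## 5. The critical resolution

The penalty of the uniform phase is $g\mu^2m$, while an interface between the hubs costs $\tau b^t$. Their ratio is

$$\Gamma=\frac{K\mu^2s^t}{\tau}\,\gamma.$$

Define

$$\boxed{\ \gamma_c=\Gamma_c\,\frac{\tau T}{\mu^2}\,s^{-t},\qquad \Gamma_c=\begin{cases}b/2,&b\text{ even},\\ b,&b\text{ odd}.\end{cases}\ } \tag{13}$$

Thus $1/\Gamma_c$ is the smallest positive $x_i$. Also put

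$$\mathcal X=\{x_i:0\le i<b/2\}\cup\{0\},\qquad U(x)=1-x+\Gamma x^2.$$

**Theorem 1.** *Let $T<T_c$.*

*(a) If $0\le\gamma\le(1-\eta)\gamma_c$ for a fixed $\eta>0$, then $\Psi_t\to-1$.*

*(b) Suppose that $\Gamma>0$ is held fixed as $t\to\infty$ and that $U$ has a unique minimizer $x_\star$ on $\mathcal X$. Then $|S|/(\mu m)\to x_\star$ in probability under the Gibbs measure of Eq. (3).*

The limit $x_\star$ is the point of $\mathcal X$ nearest to $1/(2\Gamma)$. It jumps at $\Gamma=1/(x+x')$ for consecutive points $x,x'$ of $\mathcal X$. There are $\lceil b/2\rceil$ such jumps, and the last is at $\Gamma_c$.

### 5.1. Lower bounds on the weights

For bounded $\Gamma$, apply Eq. (12) with $k=\lfloor t/2\rfloor$ to the bundle states and the transverse state. This gives

$$\ln Z^{=}\ge-\tau b^t[U(x_i)+o(1)],\qquad \ln Z^{\ne}\ge-\tau b^t[U(0)+o(1)]. \tag{14}$$

If $\Gamma\le(1-\eta)\Gamma_c$, then $U(1/\Gamma_c)\le1-\eta/\Gamma_c$. Since $Z^{\ne}\le Ce^{-\tau b^t}$ by Eq. (8), part (a) follows.

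### 5.2. Upper bounds on the weights

Under $P^{=}$, let $I$ be the number of chains of $G_1$ that contain a negative spin. Then

$$P^{=}(I=i)\le Cp_{t-1}^{\,i}\le Ce^{-\tau b^t(1-x_i)}. \tag{15}$$

Condition on any $\omega_1$ with $I=i$. Write $S=S_\bullet+S_\circ$, where $S_\bullet$ comes from these $i$ bundles and $S_\circ$ from the others. Let $X=S/(\mu m)$ and fix a small $\delta>0$.

Choose a fixed level $j_0$ with $a_{j_0}\le(1+\delta/2)\mu m_{j_0}$. Given their poles, the $j_0$-cells make independent bounded contributions, each with mean at least $-a_{j_0}$. By Hoeffding's inequality,

$$S_\bullet\ge-(i/b+\delta)\mu m$$

except with probability $e^{-cm}$. This exception is negligible because $m/b^t\to\infty$. Outside it, $X\le x$ forces $S_\circ$ to lie at least $(x_i-x-\delta)\mu m$ below its mean.

Now $S_\circ$ is a sum over independent $(t-1)$-cells with positive poles. Apply Lemma 1 with $h=-(1-\delta)\tau/(\mu s^{t-1})$. The probability of this deviation is at most

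$$\exp\big[-(1-\delta)s\tau b^t(x_i-x-\delta)+C(b/s)^t\big].$$

Combine this with Eq. (15), divide the bounded range of $X$ into intervals of length $\delta$, and let $\delta\to0$ after $t\to\infty$. Since $w=e^{-\tau b^t\Gamma X^2}$, we obtain, for fixed $\Gamma>0$ and every nonempty closed set $F\subset\mathbb R$,

$$\ln E^{=}[w;I=i,X\in F]\le-\tau b^t\big[\min_F\phi_i-o(1)\big],\qquad \phi_i(x)=1-x_i+s(x_i-x)_++\Gamma x^2. \tag{16}$$

### 5.3. Minimization

Suppose first that $x_i>0$. The function $\phi_i$ is strictly decreasing on $x\le0$ and strictly increasing on $x\ge x_i$. In between, write $x=x_i(1-y)$ with $0\le y\le1$. Since $s\ge2$,

$$\phi_i(x)-1\ \ge\ x_iy^2+(1-y)^2\,[U(x_i)-1]. \tag{17}$$

Hence $\phi_i(x)>\min\{U(x_i),U(0)\}$ unless $x=x_i$, where $\phi_i=U(x_i)$.

If $x_i\le0$, then $\phi_i(x)\ge1+|x_i|+\Gamma x^2$. By Eq. (8), the sector with opposite hubs obeys a bound of the form (16) with the function $1+\Gamma x^2$.

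Each of these functions exceeds $U(x_\star)$ at every $x\ne x_\star$. By Eq. (14), the total weight is at least $\exp\{-\tau b^t[U(x_\star)+o(1)]\}$. Together with spin reversal, this proves part (b). $\square$

## 6. The strength of the lock

Above $\gamma_c$ the hubs separate. The next result says how firmly they do so.

**Theorem 2.** *Let $T<T_c$, and fix $\eta,\gamma_0>0$. For all large $t$, uniformly in $(1+\eta)\gamma_c\le\gamma\le\gamma_0$,*

$$\boxed{\ -\ln(1-\Psi_t)\asymp\begin{cases}(\gamma m)^{\ln b/\ln(bs^2)},&b\text{ even},\\[2pt] m^{\ln b/\ln(bs)},&b\text{ odd}.\end{cases}\ } \tag{18}$$

*In particular, $\Psi_t\to1$ for every fixed $\gamma>0$.*

By Eq. (4), it suffices to prove the same estimate for $\ln(Z^{\ne}/Z^{=})$. Let $k$ be the largest integer with $(bs^2)^k\le\gamma m$, and put

$$j=t-k,\qquad D=b^k,\qquad\varepsilon=s^{-k}.$$

Since $cb^t\le\gamma m\le Cm$, both $k$ and $j$ are at least $ct$. The two right-hand sides of Eq. (18) are of order $D$ and $b^t$, and $\ln m\ll D\ll b^t$. We will use the relations

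$$\gamma\varepsilon^2m\asymp D,\qquad\varepsilon^2m\ge cD,\qquad\varepsilon m=Dm_j. \tag{19}$$

### 6.1. The lock is no stronger than Eq. (18)

For a trial state with $N\le2D$ and $|S(\omega)|\le2D$, Eqs. (12) and (19) give a weight of at least $\exp(-\tau b^jN-CD)$. The three kinds of trial state, with $i=b/2$ for the bundle state, therefore give

$$Z^{\ne}\ge e^{-\tau b^t-CD},\qquad Z^{=}\ge\begin{cases}e^{-\tau b^t-CD},&b\text{ even},\\ e^{-2\tau b^t-CD},&b\text{ odd}.\end{cases} \tag{20}$$

As $Z^{\ne}\le Ce^{-\tau b^t}$, the quantity $\ln(Z^{\ne}/Z^{=})$ is at most $CD$ for even $b$ and at most $Cb^t$ for odd $b$.

### 6.2. Odd branching number

Lowering $\Gamma$ increases $w$, so we may apply Eq. (16) at $\Gamma=(1+\eta)\Gamma_c$. There $U(x_i)>1$ for every $x_i>0$. By Sec. 5.3, $\min\phi_i>1$ whenever $x_i\ne0$. Hence

$$E^{=}[w;I\ne b/2]\le e^{-(1+c)\tau b^t}. \tag{21}$$

For odd $b$ this bounds all of $Z^{=}$. Equation (20) then gives $\ln(Z^{\ne}/Z^{=})\ge cb^t$, as required.

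### 6.3. Even branching number

Equation (21) also holds for even $b$, but the term $I=b/2$ now ties with $Z^{\ne}$ at order $b^t$. Both must be estimated more finely.

*Opposite hubs.* Under $P^{\ne}$ the bundles make independent contributions, each symmetric about zero. Grouping them into two halves, we can write $S=S'-S''$, where $S'$ and $S''$ are independent, identically distributed and take at most $m+1$ values. By the Cauchy–Schwarz inequality, $P^{\ne}(S=0)\ge1/(m+1)$. Therefore

$$Z^{\ne}\ge c\,e^{-\tau b^t}/m. \tag{22}$$

*Aligned hubs.* Condition on any $\omega_1$ with positive poles and $I=b/2$. We claim that

$$S_\circ\ge\frac{\mu m}{2}-\frac{\mu\varepsilon m}{8},\qquad S_\bullet\ge-\frac{\mu m}{2}+\frac{\mu\varepsilon m}{4}, \tag{23}$$

except with conditional probability $e^{-cD}$.

For the first inequality, Eq. (10) shows that all $k$-cells contributing to $S_\circ$ have positive poles, except with probability $Cme^{-2\tau D}$. Given this event, these cells are independent and their total mean is at least $\mu m/2$. Lemma 1 with $h=-\delta\varepsilon$ bounds the failure probability by

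$$\exp\big[-(\delta\mu/8-C\delta^2)\,\varepsilon^2m\big].$$

For a small fixed $\delta$, this is at most $e^{-cD}$ by Eq. (19).

For the second inequality, condition further on $\omega_k$. Each of the $b/2$ bundles contributing to $S_\bullet$ has at least two $(t-1)$-cells with opposite poles. Each such cell contains $b^{k-1}$ edge-disjoint paths of $G_k$ between its poles, and each path has a broken bond. Thus at least $D$ of the $j$-cells contributing to $S_\bullet$ have opposite poles.

Take $h=\delta/m_j$ with $\delta$ small, and let $Y$ be the contribution of one $j$-cell. If its poles agree, Lemma 1 and spin reversal give

$$\ln Ee^{-h(Y+a_j)}\le Ch^2m_j.$$

If its poles differ, then $Y$ is centered and $|Y|\le m_j$, so

$$\ln Ee^{-h(Y+a_j)}\le-\delta\mu+\delta^2/2<0.$$

By Eq. (9), the shifts $a_j$ add up to $\mu m/2+o(1)$. By Eq. (19), $h^2m=\delta^2D^2/(\varepsilon^2m)\le C\delta^2D$. For a small fixed $\delta$ we conclude that

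$$\ln E\big[e^{-h(S_\bullet+\mu m/2)}\,\big|\,\omega_k\big]\le-\delta\mu D/2.$$

Since $h\mu\varepsilon m/4=\delta\mu D/4$, Markov's inequality completes the proof of the claim.

On the event (23) we have $S\ge\mu\varepsilon m/8$, and so $w\le e^{-cD}$. With Eqs. (15) and (21), this gives $Z^{=}\le e^{-\tau b^t-cD}$. Comparison with Eq. (22) proves Theorem 2. $\square$

The proof identifies the mechanism of the lock. On the standard diamond, the bundle cut breaks $2^t$ bonds and has $S=2^t$, while every configuration that separates the hubs breaks at least $2^t$ bonds. The energy of the bundle cut therefore exceeds that of any such configuration by at most $\gamma$, and the growing free-energy gap must involve entropy.

With opposite hubs, the interface can wander freely and still bisect the volume. With aligned hubs, it must stay close to the poles. Confining it for $k$ generations costs an entropy of order $b^k$, and the remaining imbalance costs a penalty of order $\gamma ms^{-2k}$. Equation (18) is the balance of the two. In terms of the dimension $d=\ln(bs)/\ln s$, the resulting exponent is $(d-1)/(d+1)$, the one familiar from droplet condensation [10].

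## 7. The critical point

From now on $\gamma>0$ is fixed and $T\ge T_c$. Let $K_*=\lim K_j$, which is $K_c$ or $0$, and let $\lambda_*=\lambda(K_*)$. In both cases $\lambda_*\le a_{j+1}/a_j<bs$ and $a_{j+1}/a_j\to\lambda_*$.

**Theorem 3.** *At $T=T_c$, for all $b,s\ge2$ and every fixed $\gamma>0$, the order parameter $\Psi_t$ converges. Its limit is independent of $\gamma$ and lies strictly between $-1$ and $1$.*

### 7.1. Local limit lemma

The ferromagnets with coupling $K_*$ on $G_0,G_1,\dots$ are consistent under decimation, so they define one process $(\omega_k)_{k\ge0}$. If $\lambda_*^2>bs$, Eq. (7) shows that the martingale $\lambda_*^{-k}S(\omega_k)$ converges in $L^2$. Call its limit $W$.

**Lemma 2.** *Suppose that $\lambda_*^2>bs$. Given the pole spins $(+,+)$ or $(+,-)$, the variable $W$ has a continuous and everywhere positive density, $\rho^{=}$ or $\rho^{\ne}$ respectively. Moreover,*

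$$\Psi_t\longrightarrow\frac{\rho^{\ne}(0)-e^{2K_*}\rho^{=}(0)}{\rho^{\ne}(0)+e^{2K_*}\rho^{=}(0)}. \tag{24}$$

*Proof.* Fix the pole spins. By Eq. (7), every moment of $S/a_t$ is bounded in $t$, and

$$E\,(S-S^{(k)})^2\le Ca_t^2\,(bs/\lambda_*^2)^k.$$

For fixed $k$, the variable $S^{(k)}/a_t$ converges in law to $\lambda_*^{-k}S(\omega_k)$ at coupling $K_*$. Hence $S/a_t\to W$ in law.

Let $\varphi_t(\zeta)$ be the maximum of $|Ee^{\mathrm i\zeta S_t}|$ over the four choices of pole spins. For $t\ge1$, the first martingale increment alone gives $\operatorname{Var}(S/a_t)\ge c$, because all couplings are at most $K_c$. The third moments are bounded, so Taylor's theorem provides a constant $c_0>0$ such that

$$\varphi_j(\zeta)\le1-c(\zeta a_j)^2\qquad\text{for }j\ge1,\ |\zeta|a_j\le c_0.$$

Conditional independence of the cells gives $\varphi_t\le\varphi_j^{\,m_{t-j}}$. For $c_0/a_t\le|\zeta|\le c_0/a_1$, choose the largest $j\le t$ with $|\zeta|a_j\le c_0$. Then $|\zeta|a_j\ge c_0/(bs)$ and $m_{t-j}\ge a_t/a_j\ge|\zeta|a_t/c_0$. It follows that

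$$\varphi_t(\xi/a_t)\le Ce^{-c|\xi|}\qquad\text{for }|\xi|\le c_0a_t/a_1. \tag{25}$$

The characteristic function of $W$ therefore decays exponentially. Its conditional densities are bounded and real analytic, and hence positive almost everywhere. Given $\omega_1$, the variable $\lambda_*W$ is a sum of $bs$ independent variables with such densities. Their convolution is continuous and positive everywhere, so the same is true of $\rho^{=}$ and $\rho^{\ne}$.

Finally, the Gaussian Fourier transform gives

$$a_t\sqrt{\frac{4\pi g}{m}}\;E^{=}w=\int e^{-m\xi^2/(4ga_t^2)}\,E^{=}e^{\mathrm i\xi S/a_t}\,d\xi.$$

Frequencies outside the range of Eq. (25) contribute $O(a_te^{-cm})$. Since $m/a_t^2\to0$, dominated convergence shows that the integral tends to $2\pi\rho^{=}(0)$. The same argument applies to $E^{\ne}$. Now use $Z^{=}/Z^{\ne}=e^{2K_t}E^{=}w/E^{\ne}w$. $\square$

### 7.2. The magnetic eigenvalue

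To prove Theorem 3, it remains to check that $\lambda(K_c)^2>bs$. Put $u=\tanh K_c$ and $z=e^{-2K_c/b}$. The fixed-point equation $\tanh(K_c/b)=u^s$ and Eq. (6) give

$$\operatorname{artanh}z=-\tfrac12\ln u^s=s\operatorname{artanh}(z^b),\qquad\lambda(K_c)=bz^{1-b}.$$

Concavity of $\tanh$ gives $u\le bu^s$. Hence $u^s\ge b^{-2}$ and $\operatorname{artanh}z\le\ln b$.

If $\lambda(K_c)^2\le bs$, then $s\ge bz^{2-2b}$, and so $\operatorname{artanh}z\ge sz^b\ge bz^{2-b}\ge b$. This contradicts $\ln b<b$. $\square$

## 8. Hub order above the critical temperature

For $T>T_c$ we have $K_*=0$ and $\lambda_*=b$, so the condition of Lemma 2 reads $b>s$. Equivalently, the hub degree $b^t$ grows faster than $\sqrt m$. With $N_i$ as in Eq. (2), define

$$\Phi_k(\xi)=\prod_{i=1}^{k}\cos^{N_i}(\xi/b^i),\qquad\Phi=\lim_{k\to\infty}\Phi_k.$$

**Theorem 4.** *Fix $T>T_c$ and $\gamma>0$.*

*(a) If $b>s$, then*

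$$\boxed{\ \Psi_t\longrightarrow\Psi_\infty(b,s)=\frac{\int\sin^2(\xi/2)\,\Phi(\xi)\,d\xi}{\int\cos^2(\xi/2)\,\Phi(\xi)\,d\xi}\in(0,1).\ } \tag{26}$$

*For fixed $s$, $\Psi_\infty(b,s)\to1$ as $b\to\infty$.*

*(b) If $b=s$, then $t\,\Psi_t\to s/[4(s-1)]$.*

*(c) If $b<s$, then $|\Psi_t|\le Cm^{-c}$.*

### 8.1. Persistent order for $b>s$

At $K_*=0$ the spins are independent. Thus $W=(\sigma_A+\sigma_B)/2+W'$, where $W'$ is symmetric and independent of the poles. It has characteristic function $\Phi$ and variance

$$v=\sum_iN_ib^{-2i}=\frac{s-1}{b-s}.$$

Let $\rho$ be its density. Lemma 2 gives $\Psi_\infty=[\rho(0)-\rho(1)]/[\rho(0)+\rho(1)]<1$, and Fourier inversion turns this into the ratio in Eq. (26). We must show that

$$\pi[\rho(0)-\rho(1)]=\int\sin^2(\xi/2)\,\Phi(\xi)\,d\xi$$

is positive. Put $L=v^{-1/2}$, so that $1/(s-1)\le L^2\le b$. Let $v_1=(s-1)/b$ be the part of $v$ due to the first generation. We split the integral into three ranges and use $|\cos y|\le\exp[-\operatorname{dist}(y,\pi\mathbb Z)^2/2]$.

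*The range $|\xi|\le\pi b/2$.* Here $\Phi\ge0$. On the subinterval $|\xi|\le L$ we have $\Phi\ge1-v\xi^2/2\ge1/2$. The contribution is therefore at least

$$\frac{L-\sin L}{2}\ge\frac{\min(L,L^3)}{14}\ge\frac{L}{14(s-1)}.$$

*The range $\pi b/2\le|\xi|\le\pi b^2/2$.* Here

$$|\Phi(\xi)|\le\sum_{r\in\mathbb Z\setminus\{0\}}\exp\big[-v_1(\xi-r\pi b)^2/2-(v-v_1)\xi^2/2\big].$$

Since $b^2v_1(v-v_1)/v=s(s-1)$, the integral of the right-hand side over $\mathbb R$ is

$$\sqrt{2\pi}\,L\sum_{r\ne0}e^{-r^2\pi^2s(s-1)/2}\le6L\,e^{-\pi^2s(s-1)/2}<\frac{L}{100(s-1)}.$$

*The range $|\xi|\ge\pi b^2/2$.* Choose $i\ge3$ with $\pi b^{i-1}/2\le|\xi|\le\pi b^i/2$. The $i$th factor alone gives

$$|\Phi(\xi)|\le e^{-N_i\xi^2/(2b^{2i})}\le e^{-\pi(s-1)|\xi|/b}. \tag{27}$$

The integral over this range is at most $b\,e^{-\pi^2(s-1)b/2}$. As $b\ge3$, this too is less than $L/[100(s-1)]$.

Adding the three estimates gives

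$$\rho(0)-\rho(1)\ge\frac{L}{20\pi(s-1)}>0. \tag{28}$$

Now let $b\to\infty$ at fixed $s$. The variable $W'$ is a sum of $b$ independent, identically distributed bundle contributions. Divide them into two groups of at least $b/3$ bundles each. By Eq. (27), the sum over either group has density at most $(2\pi)^{-1}\int|\Phi|^{1/3}=O(b^2)$. By Hoeffding's inequality, it exceeds $1/2$ with probability at most $e^{-1/(8v)}$.

If the two sums add up to $1$, one of them is at least $1/2$. Hence $\rho(1)=O(b^2e^{-1/(8v)})\to0$, whereas $\rho(0)\to\infty$ by Eq. (28). This proves part (a).

### 8.2. Decay for $b\le s$

Since $K_j\to0$ and $K_{j+1}\le CK_j^2$, we have $K_j\le C\exp(-c2^j)$. Equation (6) then gives $a_j\asymp b^j$. By Eq. (7), a $j$-cell with given pole spins has variance at most

$$Cm_j\sum_{i=0}^{j-1}(b/s)^i. \tag{29}$$

Take $j=\lceil2\log_2t\rceil$ and $k=t-j$. Then $m_j=t^{O(1)}$ and $mK_j\le Ce^{-ct^2}$. Up to an error of the latter order in total variation, we may replace $\omega_k$ by independent uniform spins $\omega_u$.

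Given these spins, $S-S^{(k)}$ is a sum of $m_k$ independent centered terms bounded by $2m_j$. By symmetry, the variance of each term depends only on the product of its two pole spins. The total conditional variance thus has the form

$$V+v'\sum_{\langle uu'\rangle}\omega_u\omega_{u'},\qquad0\le V\le Cjm,\quad|v'|\le m_j^2.$$

The edge products are orthonormal, so their sum has mean absolute value at most $\sqrt m$.

The characteristic function of each term differs by $O(|\zeta|^3m_j^3)$ from that of a Gaussian with the same variance. For $|\zeta|\le t/\sqrt m$, the conditional characteristic function of $S-S^{(k)}$ therefore equals $e^{-V\zeta^2/2}$ up to an error of mean absolute value $t^{O(1)}m^{-1/2}$.

Write $w$ as the average of $e^{\mathrm i\zeta S}$ over a centered Gaussian $\zeta$ of variance $2g/m$. The range $|\zeta|>t/\sqrt m$ has probability $O(e^{-ct^2})$. Set $\xi=a_jb^k\zeta$ and average over the independent spins, using the degrees in Eq. (2). We obtain

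$$\begin{aligned}Z^{\ne}+Z^{=}&=R\;\mathbb E_\xi\big[\cos^2(\xi/2)\,\Phi_k(\xi)\big]+O(t^{C}m^{-1/2}),\\ Z^{\ne}-Z^{=}&=R\;\mathbb E_\xi\big[\sin^2(\xi/2)\,\Phi_k(\xi)\big]+O(t^{C}m^{-1/2}).\end{aligned} \tag{30}$$

Here $R=(1+2gV/m)^{-1/2}$, and $\mathbb E_\xi$ averages over a centered Gaussian of variance

$$\Sigma^2=\frac{a_j^2b^{2k}}{V+m/(2g)}.$$

Suppose that $b<s$. Then $\Sigma^2\le C(b/s)^t$, so the second line of Eq. (30) is $O(m^{-c})$. Equation (29), applied to the whole lattice, gives $ES^2\le a_t^2+Cm\le Cm$. By Jensen's inequality, $Z^{\ne}+Z^{=}=Ew\ge c$. This proves part (c).

Suppose that $b=s$. Then $c/\ln t\le\Sigma^2\le C$ and $R^2\ge c/\ln t$. Every generation contributes the same variance $N_ib^{-2i}=v_1=(s-1)/s$. Consequently

$$\Phi_k(y/\sqrt t)\to e^{-v_1y^2/2}\qquad\text{for each fixed }y.$$

For $|\xi|\le t$, all but $O(\ln t)$ generations have $|\xi|/b^i\le\pi/2$. Hence $|\Phi_k(\xi)|\le e^{-v_1t\xi^2/4}$ for large $t$. The range $|\xi|>t$ has Gaussian probability $O(e^{-ct^2})$.

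Substitute $\xi=y/\sqrt t$ in Eq. (30) and note that $t\Sigma^2\to\infty$. The error terms are exponentially small in $t$, so dominated convergence gives

$$t\,\Psi_t\longrightarrow\frac{\int(y^2/4)\,e^{-v_1y^2/2}\,dy}{\int e^{-v_1y^2/2}\,dy}=\frac1{4v_1}.$$

This proves part (b). $\square$

## 9. Conclusions

The hub locking reported in Ref. [3] holds on every diamond with $b,s\ge2$, and Table 1 collects its limits.

**Table 1.** Hub order in the two-state model as $t\to\infty$. The constants $\eta$ and $\gamma_0$ are fixed, and $\gamma>0$ is fixed in the last four rows.

| Temperature | Conditions | Order parameter |
|---|---|---|
| $T<T_c$ | $\gamma\le(1-\eta)\gamma_c$ | $\Psi_t\to-1$ |
| $T<T_c$ | $(1+\eta)\gamma_c\le\gamma\le\gamma_0$, $b$ even | $-\ln(1-\Psi_t)\asymp(\gamma n)^{\ln b/\ln(bs^2)}$ |
| $T<T_c$ | $(1+\eta)\gamma_c\le\gamma\le\gamma_0$, $b$ odd | $-\ln(1-\Psi_t)\asymp n^{\ln b/\ln(bs)}$ |
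| $T=T_c$ | all $b,s$ | limit in $(-1,1)$, independent of $\gamma$ |
| $T>T_c$ | $b>s$ | limit in $(0,1)$, independent of $T$ and $\gamma$ |
| $T>T_c$ | $b=s$ | $\Psi_t\sim s/[4(s-1)t]$ |
| $T>T_c$ | $b<s$ | $\Psi_t=O(n^{-c})$ |

On the standard diamond, the resolution can be reduced to $\tau T/(\mu^2\sqrt m)$ and no further, and at fixed resolution the free energy of the lock is of order $n^{1/3}$.

The lattices with $b>s$ show that $\Psi_t$ needs care as a diagnostic of community order. By increasing $b$, its high-temperature limit can be brought arbitrarily close to one, although the underlying ferromagnet is disordered.

Two questions remain. Equation (24) characterizes the critical value of the order parameter, but we have not determined its sign. Our proofs are also restricted to two labels. With more labels, several interfaces compete for the same bundles, and the minimization of Sec. 5.3 would have to be replaced by a partitioning problem.
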